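# How much periphery can hide a core? A sharp threshold for model-free core identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Miao and Li describe a network as a core of unspecified form inside a periphery whose edges carry no structure. They observe that a large periphery erases the core from the spectrum. This paper determines how large the periphery can be. Let the core contain $k=n^{a+o(1)}$ of the $n$ nodes, with $1/2<a<1$, and let its deviation from the background be a kernel $W$ of any fixed continuous and irreducible shape. We define a number $\Lambda(W)$ by a recursion on kernels. If $n\le(1-\delta)\Lambda(W)k^2$, a polynomial-time algorithm that knows neither $W$ nor $k$ identifies the core exactly. If $n\ge(1+\delta)\Lambda(W)k^2$, no polynomial of degree up to $ck^2/n$ asymptotically improves on the trivial guess, while time $\exp\{(k^2/n)\,\mathrm{polylog}\,n\}$ suffices for exact identification. The threshold equals the spectral one when the core leaves expected degrees unchanged. In general it can exceed the spectral one by an arbitrarily large factor.

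## 1 Introduction

In many large networks, the structure worth modeling involves a small share of the nodes. Those nodes must be found before a model is chosen for them, so the method that finds them should not presuppose the model. Classical core-periphery methods take the core to be a dense block (Borgatti and Everett, 2000; Zhang et al., 2015). Miao and Li (2023) instead specify only the periphery, as an Erdős–Rényi (ER) or configuration-type background. They prove that spectral scores identify the core exactly under low-rank, incoherence and eigengap conditions.

Their motivating experiment keeps the core fixed and adds periphery nodes until the eigengap disappears. It raises a question that their theory does not reach. At what point is the core lost to efficient methods, and does that point come earlier when the form of the core is unknown?

A sharp answer is known for a core that is a single homogeneous block. Message passing then tolerates $e$ times as many nodes as the spectral method (Deshpande and Montanari, 2015; Montanari, 2015; Hajek et al., 2018). Sohn and Wein (2025), sharpening Schramm and Wein (2022), proved that low-degree polynomials do no better. Related thresholds for sparse spikes were computed from state evolution by Lesieur et al. (2017), and Ding et al. (2024) studied subexponential running times for sparse principal components. Recent work on structured planted subgraphs treats detection of a geometric subgraph (Bok et al., 2026) and recovery of a known subgraph (Huleihel, 2026). In each case the form of the planted structure is given.

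We answer the question for every continuous irreducible core kernel, of finite or infinite rank, with deviations of either sign. The answer is governed by the stability of one recursion. On one side of the threshold, a polynomial-time algorithm recovers the whole core without knowing the kernel. On the other side, low-degree polynomials fail even when the kernel is known. In this sense, leaving the core unspecified costs nothing. The homogeneous block's factor $e$ and the spectral threshold are two special cases of the formula.

Section 2 presents the model, the threshold and the algorithm. Section 3 states the results and evaluates the threshold in examples. Section 4 discusses limitations, and the appendix contains the proofs.

## 2 Methodology

**Notations.** A kernel $M$ is identified with its integral operator. We write $\|M\|$ for the operator norm and $\|M\|_\infty$ for the supremum norm. Exponentials of kernels and matrices are entrywise. The *level sets* of a vector $u$ are the sets $\{j:u_j>y\}$ and $\{j:u_j<y\}$ for $y\in\mathbb R$. Positive constants $c,C$ may change between lines and do not depend on $n$.

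### 2.1 A small core of arbitrary form

Let $\Omega$ be a compact metric space with a probability measure $\mu$ of full support. Let $M:\Omega^2\to\mathbb R$ be continuous, symmetric and nonzero. A finite $\Omega$ gives a stochastic block model. Add a periphery label $\circ$, and set $M(\circ,\cdot)=M(\cdot,\circ)=0$.

Put $\rho=k/n$ and $\varepsilon=\sqrt n/k$, so that
$$n\rho^2\varepsilon^2=1. \tag{1}$$
The labels $z_1,\dots,z_n$ are independent. Each equals $\circ$ with probability $1-\rho$ and is otherwise drawn from $\mu$. The core is $\mathcal C=\{i:z_i\ne\circ\}$. Given the labels, the edges $A_{ij}$, $i<j$, are independent Bernoulli variables with means
$$P_{ij}=Q_{ij}+\sqrt{Q_{ij}(1-Q_{ij})}\;W(z_i,z_j),\qquad W=\varepsilon M. \tag{2}$$

The symmetric matrix $Q$ is the background. A constant $Q$ gives the ER-type periphery of Miao and Li. The choice $Q_{ij}=w_iw_j$ gives a periphery of configuration form. We take $Q$ as known, although a constant background may be unknown (Appendix A.5).

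**Assumption 1 (Size and density).** We have $k=n^{a+o(1)}$ for a fixed $a\in(1/2,1)$. Moreover, $Q_{ij}\le1/2$, $q:=\min Q_{ij}\ge c\varepsilon^2$, and (2) takes values in $[0,1]$.

The bound on $q$ says that the core changes edge probabilities by at most a constant multiple of their size. It allows average degrees as low as $(n/k)^2$.

**Assumption 2 (Irreducibility).** Any $x,y\in\Omega$ are joined by a sequence $x=x_0,\dots,x_j=y$, with $j\ge1$, such that $M(x_{l-1},x_l)\ne0$ for all $l$.

This excludes cores made of unrelated parts, which need not be equally visible.

We work with the standardized entries
$$X_{ij}=\frac{A_{ij}-Q_{ij}}{\sqrt{Q_{ij}(1-Q_{ij})}}.$$
Given the labels, $X_{ij}$ has mean $\varepsilon M(z_i,z_j)$ and variance at most $C$, and $|X_{ij}|\le q^{-1/2}$. The variance is exactly $1$ if $i$ or $j$ is a periphery node.

To define the threshold, let $\mathsf M=M\otimes M$ act on $L^2(\mu\otimes\mu)$ by
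$$(\mathsf M\Delta)(x,x')=\iint M(x,y)M(x',y')\Delta(y,y')\,\mu(dy)\mu(dy').$$
For $\theta>0$, consider the recursion
$$\Gamma_0=0,\qquad \Gamma_{t+1}=\theta^2\,\mathsf M e^{\Gamma_t}. \tag{3}$$
Let $\mathsf E_t$ be multiplication by $e^{\Gamma_t}$. The linearization of (3) at $\Gamma_t$ is $\theta^2\mathsf M\mathsf E_t$, with spectral radius
$$r_t=\theta^2\|\mathsf E_t^{1/2}\mathsf M\mathsf E_t^{1/2}\|.$$

**Definition 1 (Visibility).** The value $\theta$ is *stable* if $\sup_t r_t<1$. Let $\theta_*$ be the supremum of the stable values. The *visibility* of $M$ is $\Lambda(M)=\theta_*^{-2}$.

Visibility is homogeneous of degree two. Hence $\Lambda(M)=\Lambda(W)k^2/n$, and $\Lambda(M)>1$ means $n<\Lambda(W)k^2$.

### 2.2 An algorithm for core identification

The algorithm first finds a set in which core nodes are heavily overrepresented. It then spreads from that set to the whole core. The first stage uses signed counts of long trees. It builds on the self-avoiding walks of Hopkins and Steurer (2017) and the tree counts of Mao et al. (2024).

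A *$j$-pinned tree* has $j$ distinct ordered vertices called pins. We identify trees related by a pin-preserving isomorphism. The *spine* of a 2-pinned tree is the path between its pins. Let $\mathcal F(t,\ell,v)$ be the family of 2-pinned trees with $v$ edges such that the pins are leaves, the spine has length $\ell$, and every vertex is within distance $t$ of the spine. For trees in one family, the *chain* $T_1\cdots T_m$ is formed by gluing the second pin of each tree to the first pin of the next.

A *design* consists of a family $\mathcal F(t,\ell,v)$, an integer $d\times d$ matrix $H_T$ for each of its trees, and an index $b\in[d]$. Its size is the largest of $t,\ell,v,d$ and the absolute values of the matrix entries. For a design, a node set $V_0$ and distinct $s,i\in V_0$, put
$$F_{si}=\sum_{T_1,\dots,T_m}(H_{T_1}\cdots H_{T_m})_{bb}\sum_\alpha X^\alpha,\qquad X^\alpha=\prod_{uw\in\alpha}X_{uw}. \tag{4}$$
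The inner sum runs over copies of $T_1\cdots T_m$ in the complete graph on $V_0$ whose end pins are $s$ and $i$.

We approximate (4) by color coding (Alon et al., 1995). Color the nodes uniformly with $mv+1$ colors, keep the copies whose vertices have distinct colors, and divide by the probability that a copy is kept. Dynamic programming computes the result in time $C^{mv}n^{O(1)}$. Let $\tilde F_{si}$ be its average over $\lceil ne^{2mv}\rceil$ independent colorings.

Finally, a set $S$ *flags* a node $i\notin S$ if
$$\Big|\sum_{j\in S}X_{ij}\Big|>\psi(S):=\big(\sqrt{|S|}+q^{-1/2}\big)\log^2n .$$

**Algorithm 1.** Input: $A$, $Q$ and an integer $L$.

Split the nodes into $J=\lceil\log^2n\rceil$ folds of nearly equal size. For each fold $V_*$, do the following.

1. Set aside other folds $V',V_1,\dots,V_R$, where $R=\lfloor\log n\rfloor$. Let $V_0$ contain the remaining nodes outside $V_*$.
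2. For every design of size at most $L$, every $m$ with $mv\le L\log n$, and every $s\in V_0$, list all level sets $B_0$ of $(\tilde F_{si})_{i\in V_0\setminus\{s\}}$.
3. For every listed $B_0$ and $p=1,\dots,R$, compute an orthonormal eigenbasis of $X_{V',B_{p-1}}^{\top}X_{V',B_{p-1}}$. Call the level sets of these eigenvectors *probes*. Let $B_p$ be the set of nodes in $V_p$ flagged by one of them.
4. Classify a node of $V_*$ as core if any probe from Step 3 flags it.

For fixed $L$, the algorithm uses $n^{O(L)}$ arithmetic operations and eigendecompositions.

## 3 Theoretical properties

### 3.1 The threshold

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\Lambda(M)>1$. For every sufficiently large fixed $L$, Algorithm 1 returns exactly $\mathcal C$ with probability tending to one.*

The required $L$ depends on the model, but the algorithm uses none of $\Omega,\mu,M,k$. A poor choice of $L$ can only cause omissions: for every fixed $L$, the probability of selecting any periphery node tends to zero.

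The converse concerns polynomials in the entries of $A$, a standard model of efficient computation for planted problems (Schramm and Wein, 2022). The statistics (4), for example, have degree $O(\log n)$.

**Theorem 2.** *Suppose Assumption 1 holds and $\Lambda(M)<1$. There are $c,C>0$ such that, for large $n$, every polynomial $f$ of degree at most $ck^2/n$ satisfies*
$$\mathbb E\big(f(A)-\mathbf 1\{1\in\mathcal C\}\big)^2\ge\rho-C\rho^2 .$$
*The coefficients of $f$ may depend on all parameters of the model.*

The estimate $f=0$ has risk $\rho$. Thus these polynomials remove only a vanishing fraction of the risk. The scale $k^2/n$ is matched by an algorithm.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, with any value of $\Lambda(M)$. Given $A$, $Q$ and $k$, the core can be identified exactly, with probability tending to one, in time $\exp\{O((k^2/n)\log^6n)\}$.*

In particular, the barrier in Theorem 2 is computational. The network still determines the core when $\Lambda(M)<1$.

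### 3.2 Evaluating the threshold

**Proposition 1.** *We always have $\|M\|^2\le\Lambda(M)\le e\|M\|_\infty^2$. Moreover:*

*(a) If $\int M(x,y)\,\mu(dy)=0$ for all $x$, then $\Lambda(M)=\|M\|^2$.*

*(b) If $M(x,y)=u(x)u(y)$, then*
$$\Lambda(M)=\inf_{\gamma>0}\frac1\gamma\sum_{j\ge0}\frac{\gamma^j}{j!}\Big(\int u^{j+1}d\mu\Big)^2 .$$

*(c) If $\Omega$ is finite and $D$ is the diagonal matrix of block proportions, then*
$$\Lambda(M)=\inf_{\Gamma\succ0}\ \lambda_{\max}\big(\Gamma^{-1}MDe^{\Gamma}DM\big).$$

The value $\|M\|=1$ is the usual spectral threshold, at which a low-rank signal separates from the noise eigenvalues (Benaych-Georges and Nadakuditi, 2011). Part (a) says that this is the right threshold when the core does not alter expected degrees. That is the counterpart, in (2), of the degree constraint in Miao and Li's configuration-type model.

For constant $u$, part (b) gives $\Lambda(M)=e\|M\|^2$, the known threshold for one homogeneous block. The factor $e$ is not universal. Keeping only the terms $j=0$ and $j=2$ gives
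$$\frac{\Lambda(M)}{\|M\|^2}\ge\frac{\sqrt2\,\big|\int u\,d\mu\int u^3d\mu\big|}{\big(\int u^2d\mu\big)^2}.$$
If $u=U>1$ on a block of mass $U^{-2}$ and $u=1$ elsewhere, the ratio is at least $\sqrt2\,U/4$. So even two-block cores can remain identifiable arbitrarily far past the spectral threshold.

None of these cases is covered by Theorem 1 in the arXiv version of Miao and Li. With a constant background, its conditions require each eigenvalue of $P$ to have magnitude either at least of order $(nq)^{3/4}$ or at most of order $\sqrt{q\log n}$. Here the core contributes eigenvalues of order $\sqrt{nq}$.

## 4 Discussion

One number, computed from the core kernel, determines how much periphery a core can withstand. The threshold is attained without knowing the kernel. It is also attained with exact recovery, so downstream analysis of the extracted network is asymptotically the same as analysis of the true core.

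Theorem 2 is a statement about polynomials, and is evidence rather than proof that all efficient algorithms fail. Algorithm 1 establishes a limit and is not intended for practice, since its exponent grows near the threshold. A nearly linear-time version remains to be found. So does a treatment of configuration-type backgrounds with unknown weights.

## Appendix A. Proofs

### A.1 Tree sums

We use the following notation for a $j$-pinned tree $T$.

- $|T|$ is its number of edges, and $\operatorname{aut}T$ is its number of pin-preserving automorphisms.
- $\tau_T(x_1,\dots,x_j)=\int\prod_{uw\in T}M(x_u,x_w)$, where unpinned labels are integrated against $\mu$.
- For $\mathcal F=\mathcal F(t,\ell,v)$, we put $\mathsf T_{\mathcal F}=\sum_{T\in\mathcal F}\tau_T\otimes\tau_T/\operatorname{aut}T$.

Write $\mathsf N=\theta^2\mathsf M$. A rooted tree is a multiset of subtrees attached to its root. Expanding the exponential in (3) therefore gives, by induction,
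$$e^{\Gamma_t(x,x')}=\sum_T\theta^{2|T|}\frac{\tau_T(x)\tau_T(x')}{\operatorname{aut}T}, \tag{5}$$
where the sum is over 1-pinned trees of height at most $t$. Attaching such trees to the inner vertices of a path gives
$$\mathsf N(\mathsf E_t\mathsf N)^{\ell-1}=\sum_{v\ge\ell}\theta^{2v}\,\mathsf T_{\mathcal F(t,\ell,v)}. \tag{6}$$
For fixed $t$ and $\ell$, both kernel series converge absolutely and uniformly, by comparison with the constant kernel $\|M\|_\infty$.

If $e\theta^2\|M\|_\infty^2<1$, then $|\Gamma_t|\le1$ for all $t$ and $r_t\le e\theta^2\|M\|_\infty^2$. Also $r_0=\theta^2\|M\|^2$. This proves the first assertion of Proposition 1, and shows that $0<\theta_*<\infty$.

**Lemma 1.** *If $\theta$ is stable, then $\sup_t\|\Gamma_t\|_\infty<\infty$. Moreover, there is $C$ such that for all $j\ge1$ and $x\in\Omega^j$,*
$$\sum_{T\ j\text{-pinned}}\theta^{2|T|}\frac{\tau_T(x)^2}{\operatorname{aut}T}\le(Cj)^j .$$

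*Proof.* Let $r=\sup_tr_t<1$. The operator $\mathsf N$ preserves positive semidefinite (PSD) kernels. By (5), $\Gamma_t$ and $\Gamma_{t+1}-\Gamma_t$ are PSD. By the Schur product theorem, so are the pointwise expressions $\Gamma_te^{\Gamma_t}$ and $1+\Gamma_te^{\Gamma_t}-e^{\Gamma_t}$, whose power series have nonnegative coefficients. Hence
$$\mathsf N1+\mathsf N(\Gamma_te^{\Gamma_t})-\Gamma_t$$
is PSD, and its $L^2$ inner product with $\Gamma_te^{\Gamma_t}$ is nonnegative.

Put $I_2=\iint\Gamma_t^2e^{\Gamma_t}$ and $I_0=\iint e^{\Gamma_t}$. The last statement and the definition of $r_t$ give
$$I_2\le\theta^2\|M\|_\infty^2\sqrt{I_0I_2}+rI_2 .$$
Thus $I_2\le C_1I_0$. Splitting the integral according to whether $\Gamma_t^2\le2C_1$ gives $I_0\le e^{\sqrt{2C_1}}+I_0/2$. So $I_0$ is bounded uniformly in $t$, and so is $\|\Gamma_{t+1}\|_\infty\le\theta^2\|M\|_\infty^2I_0$.

For $\ell\ge2$, the operator in (6) equals
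$$\mathsf N\mathsf E_t^{1/2}\big(\mathsf E_t^{1/2}\mathsf N\mathsf E_t^{1/2}\big)^{\ell-2}\mathsf E_t^{1/2}\mathsf N.$$
The outer factors have uniformly bounded kernels. Hence the kernel of (6) is bounded in absolute value by $Cr^\ell$, for all $t$ and $\ell\ge1$.

Given a $j$-pinned tree, take the smallest subtree containing its pins and suppress the unpinned vertices of degree two. Call the result its *skeleton*. A skeleton has at most $2j$ vertices, so there are at most $4^{2j}(2j)^j$ skeletons. The tree is specified by its skeleton, a rooted tree at each skeleton vertex, and a 2-pinned tree with leaf pins in place of each skeleton edge. Every pin-preserving automorphism fixes the skeleton, so automorphism numbers multiply over these pieces.

Fix a skeleton, and restrict all spine lengths and all heights of attached trees to at most $t$. Write $\tau_T(x)^2$ as an integral over two copies of the unpinned labels. Summing over the pieces leaves an integral of at most $2j$ factors (5) and at most $2j$ sums over $\ell\le t$ of kernels (6). This is at most $C^j$, uniformly in $t$. Let $t\to\infty$ and sum over skeletons. ∎

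**Lemma 2.** *Every $\theta\in(0,\theta_*)$ is stable. For every $\theta>\theta_*$, some family $\mathcal F=\mathcal F(t,\ell,v)$ satisfies $\|\mathsf T_{\mathcal F}\|>\theta^{-2v}$.*

*Proof.* Suppose $\theta^{2v}\|\mathsf T_{\mathcal F(t,\ell,v)}\|$ is bounded over all families, and let $\theta'<\theta$. Applying (6) at $\theta'$ gives $r_t^\ell\le C_t(\theta'/\theta)^{2\ell}$, where $r_t$ is computed at $\theta'$ and $C_t$ does not depend on $\ell$. Hence $r_t\le(\theta'/\theta)^2$ for all $t$, and every $\theta'<\theta$ is stable.

The supposition must therefore fail when $\theta>\theta_*$. It holds for every stable $\theta$, by Lemma 1 with $j=2$ and Cauchy–Schwarz. Both claims follow. ∎

**Proof of Proposition 1.** (a) Here $\Gamma_t=0$ for all $t$, so $r_t=\theta^2\|M\|^2$.

(b) Let
$$\phi(\gamma)=\iint u(x)u(y)e^{\gamma u(x)u(y)}\,\mu(dx)\mu(dy).$$
This is the series in the statement, and it is increasing and convex on $[0,\infty)$. We have $\Gamma_t=\gamma_t\,u\otimes u$, with $\gamma_{t+1}=\theta^2\phi(\gamma_t)$ and $r_t=\theta^2\phi'(\gamma_t)$.

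If $\theta^2\phi(\gamma)<\gamma$ for some $\gamma>0$, then $\gamma_t$ increases to a fixed point below $\gamma$. By convexity, the slope there is less than one, so $\theta$ is stable. Conversely, if $\theta$ is stable, Lemma 1 shows that $\gamma_t$ converges to a fixed point with slope less than one. Just above that point, $\theta^2\phi(\gamma)<\gamma$.

(c) Here $\mathsf M\Delta=MD\Delta DM$. It suffices to show that $\theta$ is stable exactly when $\mathsf Ne^\Gamma\prec\Gamma$ for some $\Gamma\succ0$. For $0\preceq\Gamma'\preceq\Gamma$, the Schur product theorem gives
$$e^\Gamma-e^{\Gamma'}\succeq e^{\Gamma'}\odot(\Gamma-\Gamma')\succeq0,$$
where $\odot$ is the entrywise product.

Suppose $\mathsf Ne^\Gamma\preceq r\Gamma$ with $r<1$. By induction $\Gamma_t\preceq r\Gamma$, and
$$\mathsf N\mathsf E_t(\Gamma-\Gamma_t)\preceq r\Gamma-\Gamma_{t+1}\preceq r(\Gamma-\Gamma_t).$$
The map $\mathsf N\mathsf E_t$ preserves Hermitian PSD matrices. Every Hermitian matrix lies between two multiples of $\Gamma-\Gamma_t\succ0$. Hence $r_t\le r$.

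Conversely, suppose $\theta$ is stable. By Lemma 1, $\Gamma_t$ increases to a fixed point $\Gamma_\infty$ whose linearization $\mathsf L$ has spectral radius below one. Put $\Delta=\sum_{l\ge0}\mathsf L^lI\succ0$ and $\Gamma=\Gamma_\infty+y\Delta$. For small $y>0$,
$$\mathsf Ne^\Gamma=\Gamma-yI+O(y^2)\prec\Gamma.\qquad∎$$

### A.2 Proof of Theorem 2

We use the dual certificate of Sohn and Wein (2025) for a planted block, written in probabilistic form. Lemma 1 bounds its norm for a general signed kernel.

Let $Z=\mathbf 1\{1\in\mathcal C\}$, and let $D$ be the degree bound. Let $\mathcal G$ consist of the connected graphs on subsets of $[n]$ that contain node 1 and have at most $D$ edges, including the one-vertex graph. Let $I_\alpha$ indicate that all vertices of $\alpha$ are periphery nodes. Define
$$h=\sum_{\alpha\in\mathcal G}\frac{\mathbb E[ZX^\alpha]}{(1-\rho)^{|V(\alpha)|}}\,I_\alpha X^\alpha .$$

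Given $I_\alpha=1$, the entries of $X$ meeting $V(\alpha)$ have mean zero and variance one. They are independent of each other and of all other entries and labels. So for a graph $\beta$ with at most $D$ edges, $\mathbb E[I_\alpha X^\alpha X^\beta]$ vanishes unless $\alpha$ is the component of node 1 in $\beta$. For that component,
$$\mathbb E[hX^\beta]=\mathbb E[ZX^\alpha]\,\mathbb E[X^{\beta\setminus\alpha}]=\mathbb E[ZX^\beta].$$
The $X^\beta$ span the polynomials of degree at most $D$. Thus $\mathbb E[fZ]=\mathbb E[fh]$, and
$$\mathbb E(f-Z)^2=\mathbb Ef^2-2\mathbb E[fh]+\rho\ge\rho-\mathbb Eh^2 .$$

The summands of $h$ are orthogonal, since an edge in only one of two graphs contributes an independent centered factor. If $\alpha$ has $w$ vertices and $w-1+g$ edges, then $\mathbb E[ZX^\alpha]=\rho^w\varepsilon^{w-1+g}t(\alpha)$, where $t(\alpha)=\int\prod_{ij\in\alpha}M(x_i,x_j)\,d\mu^w$.

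Fix $\theta\in(1,\theta_*)$, so that $(1-\rho)^{-1}\le\theta^2$ for large $n$. There are at most $n^{w-1}/(w-1)!$ vertex sets of size $w$ containing node 1. By (1),
$$\mathbb Eh^2\le2\rho^2\sum_{g=0}^D\varepsilon^{2g}S_g,\qquad S_g=\sum_{w\ge1}\frac{\theta^{2(w-1)}}{(w-1)!}\sum_\alpha t(\alpha)^2 ,$$
where the last sum is over connected graphs on $[w]$ with $w-1+g$ edges.

Choose a spanning tree $T$ of each $\alpha$. Pin node 1 and the endpoints of the other $g$ edges, in increasing order. There are $j\le2g+1$ pins, and
$$t(\alpha)^2\le\|M\|_\infty^{2g}\int\tau_T^2\,d\mu^j .$$
There are $\binom{w-1}{j-1}$ choices of pins. For each, there are $(w-j)!/\operatorname{aut}T$ labeled trees of a given type and at most $j^{2g}/g!$ choices of extra edges. Lemmas 1 and 2 give
$$S_g\le\|M\|_\infty^{2g}\sum_{j=1}^{2g+1}\frac{j^{2g}}{g!}\,\frac{(Cj)^j}{(j-1)!}\le C_2(C_2g)^g,$$
with $0^0=1$. If $D\le\varepsilon^{-2}/(2C_2)$, then $\mathbb Eh^2\le4C_2\rho^2$. Since $\varepsilon^{-2}=k^2/n$, the theorem follows. ∎

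### A.3 Finding an enriched set

**Lemma 3.** *Fix a family $\mathcal F(t,\ell,v)$, an integer $L$ and a stable $\theta<1$. Let $N=mv\le L\log n$. Let $f=\sum_\alpha c_\alpha X^\alpha$, where $\alpha$ ranges over copies of chains of $m$ trees with end pins $s,i$, and $\sum_\alpha c_\alpha^2\le1$. Conditionally on any values of $z_s,z_i$,*
$$(\mathbb Ef)^2\le C\varepsilon^2\theta^{-2N},\qquad \operatorname{Var}f\le C+\rho(\log n)^C\varepsilon^2\theta^{-2N}.$$

*Proof.* All expectations are conditional on $z_s,z_i$.

*Orthogonal decomposition.* Write $X_{uw}=\varepsilon M(z_u,z_w)+\xi_{uw}$. Then
$$f=\sum_\beta\xi^\beta g_\beta,\qquad g_\beta=\sum_{\alpha\supseteq\beta}c_\alpha\prod_{uw\in\alpha\setminus\beta}\varepsilon M(z_u,z_w).$$
Given the labels, the $\xi^\beta$ are orthogonal. Let $\sigma_\beta^2$ be their conditional second moments. Since $\beta$ is a forest, $\sigma_\beta^2\le C^{|V(\beta)\cap\mathcal C|}$.

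Put $V_\beta=V(\beta)\cup\{s,i\}$. Take the Hoeffding decomposition of $g_\beta$ in the labels outside $V_\beta$. The component indexed by a set $U$ is an orthogonal projection of $\sum_\alpha c_\alpha h_{\alpha\beta U}$, where the sum is over $\alpha\supseteq\beta$ with $V(\alpha)\supseteq U$, and
$$h_{\alpha\beta U}=\mathbb E\Big[\prod_{uw\in\alpha\setminus\beta}\varepsilon M(z_u,z_w)\ \Big|\ z_{V_\beta\cup U}\Big].$$
The pair $(\beta,U)=(\emptyset,\emptyset)$ contributes $(\mathbb Ef)^2$ to $\mathbb Ef^2$. Therefore
$$\operatorname{Var}f\le\sum_{(\beta,U)\ne(\emptyset,\emptyset)}\mathbb E\Big[\sigma_\beta^2\Big(\sum_\alpha c_\alpha h_{\alpha\beta U}\Big)^2\Big].$$

*Weighted Cauchy–Schwarz.* Regard $\alpha\setminus\beta$ as a forest without isolated vertices, and pin its vertices that lie in $V_\beta\cup U$. Let $j=j(\alpha,\beta,U)$ count the pins other than $s,i$. At every vertex other than these $j$, the edges of $\alpha$ are either all in $\beta$ or all outside it. So, for fixed $\alpha$, the pair $(\beta,U)$ is determined by these $j$ vertices and by which edges at them and at $s$ belong to $\beta$.

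Degrees in $\alpha$ are at most $v+1$. Hence at most $2(C_3N)^j$ pairs have a given $j$, and $\sum_{\beta,U}(2C_3N)^{-j}\le4$. Cauchy–Schwarz with these weights gives
$$\operatorname{Var}f\le4\max_{(\beta,U)\ne(\emptyset,\emptyset)}\ \sum_\alpha(2C_3N)^{j}\,\mathbb E[\sigma_\beta^2h_{\alpha\beta U}^2]. \tag{7}$$

*Summing over forests.* Fix $(\beta,U)$. The term $\alpha=\beta$, if present, is at most $C(1+C\rho)^N\le C$. All other terms have $1\le j\le N$.

For a given $j$, there are at most $4N^j(j+2)^{j+2}$ ways to choose the pins and divide them among components. Every component has a pin. The function $h_{\alpha\beta U}$ vanishes unless all pins are core nodes, and
$$\mathbb E\big[\sigma_\beta^2\mathbf 1\{\text{all pins are core}\}\big]\le C(C\rho)^j .$$

A component of type $T$ with $p$ pins has at most $n^{|T|+1-p}/\operatorname{aut}T$ placements. Each contributes the factor $(\rho^{|T|+1-p}\varepsilon^{|T|}\tau_T)^2$ to $h_{\alpha\beta U}^2$. By (1), their total is at most
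$$\varepsilon^{2(p-1)}\tau_T^2/\operatorname{aut}T. \tag{8}$$

We now sum over component types, uniformly in the labels of the pins.

- If some component has $p\ge2$, Lemma 1 bounds the sum by $\varepsilon^2\theta^{-2N}(C(j+2))^{j+2}$, because the forest has at most $N$ edges.
- Otherwise, no component contains a spine edge, since both ends of a maximal spine segment in $\alpha\setminus\beta$ are pins. Each component then has at most $v$ edges, and the sum is at most $C^{j+2}$.

Thus the terms in (7) with a given $j\ge1$ total at most $(\rho(\log n)^C)^j(1+\varepsilon^2\theta^{-2N})$. Summing over $j$ proves the variance bound. The bound on the mean follows from Cauchy–Schwarz, (8) with $p=2$, and Lemma 1. ∎

From now on, let $\eta=(1-a)/10$, so that $\rho=n^{-10\eta+o(1)}$.

**Lemma 4.** *Suppose $\Lambda(M)>1$ and $L$ is sufficiently large. With probability $1-O(n^{-\eta/2})$, Step 2 lists a set $B_0$ satisfying*
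$$|B_0\cap\mathcal C|\ge ck,\qquad |B_0|\le kn^{2\eta}. \tag{9}$$

*Proof.* *Choice of design.* Fix $\theta_0\in(\theta_*,1)$ and put $C_4=1/\log(1/\theta_0)$. Choose $\theta_-<\theta_*<\theta_+<\theta_0$ with $4C_4\log(\theta_+/\theta_-)\le\eta$. Lemma 2 gives a family $\mathcal F$ with $\|\mathsf T_{\mathcal F}\|>\theta_+^{-2v}$.

For matrices $H_T$, define
$$\mathsf K=\sum_{T\in\mathcal F}\frac{H_T\otimes\tau_T}{\operatorname{aut}T},\qquad\lambda_1=\|\mathsf K\|,\qquad\lambda_2=\Big\|\sum_{T\in\mathcal F}\frac{H_T\otimes H_T}{\operatorname{aut}T}\Big\|.$$
Let $H_T$ be the compression of the compact operator $\tau_T$ to the first $d$ vectors of an orthonormal basis. As the basis is exhausted, both $\lambda_1$ and $\lambda_2$ tend to $\|\mathsf T_{\mathcal F}\|$. Hence, for some $d$,
$$\lambda_1^2/\lambda_2>\theta_+^{-2v}. \tag{10}$$
Exchanging the pins of $T$ transposes both $H_T$ and $\tau_T$, so $\mathsf K$ is self-adjoint. We can round the matrices to rational ones while preserving this symmetry and (10). Clearing denominators does not change the ratio in (10), so we may take them to be integer matrices.

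Let $\Pi$ project onto the eigenspaces of $\mathsf K$ for $\pm\lambda_1$. Along even $m$, $\lambda_1^{-m}\mathsf K^m\to\Pi$ in operator norm. Multiplying on both sides by $\mathsf K/\lambda_1$, whose kernel is continuous, shows that the kernels converge uniformly. The kernel of $\Pi$ is continuous, PSD and nonzero. So there are an index $b$ and a nonempty open set $O\subseteq\Omega$ such that, for large even $m$,
$$\mathsf K^m\big((b,x),(b,y)\big)\ge c\lambda_1^m\qquad(x,y\in O).$$
This fixes the design. Take $m$ even with $N=mv\in[C_4\log n,\,2C_4\log n]$. Let $L$ exceed both $2C_4$ and the size of the design.

*Mean and variance.* Let $n_0=|V_0|$ and $Y=(n_0-2)(n_0-3)\cdots(n_0-N)$. Since $n_0\ge n(1-2/\log n)$, we have $Y\ge cn^{N-1}$. A chain determines its constituent trees, and it has $Y/\prod_l\operatorname{aut}T_l$ copies. The squared coefficients in (4) therefore sum to at most $Y\lambda_2^m$.

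Put $f_{si}=\tilde F_{si}/(Y\lambda_2^m)^{1/2}$ and condition on $z_s,z_i$. If $z_i=\circ$, its mean is zero. If $z_s,z_i\in O$, then by (1) and (10) its mean is
$$\frac{Y\rho^{N-1}\varepsilon^N\,\mathsf K^m((b,z_s),(b,z_i))}{(Y\lambda_2^m)^{1/2}}\ge c\,\varepsilon\theta_+^{-N}=:2\gamma .$$

A single coloring is unbiased and multiplies each coefficient by at most $e^{N+1}$. By Lemma 3, averaging over $\lceil ne^{2N}\rceil$ colorings adds variance at most $C(1+\varepsilon^2\theta_-^{-2N})/n$. Applying Lemma 3 also to the normalized $F_{si}$ gives
$$\frac{\operatorname{Var}f_{si}}{\gamma^2}\le C\varepsilon^{-2}\theta_+^{2N}+\rho(\log n)^C(\theta_+/\theta_-)^{2N}\le\rho\,n^{\eta+o(1)},$$
where we used $\theta_+^{2N}\le n^{-2}$.

*The level set.* Condition on $z_s\in O$, and let $B_0=\{i:f_{si}>\gamma\}$. By Chebyshev's inequality, $B_0$ contains at most $kn^{\eta+o(1)}$ periphery nodes in expectation. It omits at most $k\rho n^{\eta+o(1)}$ nodes of $V_0\setminus\{s\}$ with labels in $O$, in expectation. Markov's inequality and binomial concentration give (9) with conditional probability at least $1-n^{-\eta+o(1)}$.

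The expected number of nodes $s\in V_0$ with $z_s\in O$ for which (9) fails is thus at most $kn^{-\eta+o(1)}$. Except with exponentially small probability, at least $ck$ nodes of $V_0$ have labels in $O$. Markov's inequality completes the proof. ∎

### A.4 From an enriched set to the core

We use the matrix Bernstein inequality (Tropp, 2012). If $Y_l$ are independent centered symmetric $d\times d$ matrices with $\|Y_l\|\le K$ and $\|\sum_l\mathbb EY_l^2\|\le\sigma^2$, then
$$\mathbb P\Big(\Big\|\sum_lY_l\Big\|\ge y\Big)\le2d\exp\Big(-\frac{y^2}{2\sigma^2+2Ky/3}\Big).$$
The scalar case shows that, given the labels, for fixed $S$ and $i\notin S$,
$$\Big|\sum_{j\in S}\big(X_{ij}-\varepsilon M(z_i,z_j)\big)\Big|\le\psi(S)/2 \tag{11}$$
except with probability $2e^{-c\log^2n}$.

In Algorithm 1, each probe is built without the edges between it and the nodes it tests. There are polynomially many probes. So (11) holds in all tests of Steps 3 and 4, except with superpolynomially small probability. On this event, no periphery node is flagged.

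**Lemma 5.** *Suppose Assumptions 1 and 2 hold. Let $B_0\subseteq V_0$ depend only on the labels, the edges within $V_0$, and independent randomness. The probability that (9) holds but Steps 3 and 4 miss a core node of $V_*$ is $O(n^{-1})$.*

*Proof.* By Assumption 2 and compactness, there are $R_0$ and $\delta>0$ such that any two labels are joined by a walk of between 1 and $R_0$ steps, each with $|M|\ge\delta$. Choose $\omega$ so that moving both arguments by at most $\omega$ changes $M$ by at most $\delta/2$.

Condition on the labels. By binomial concentration and a finite cover of $\Omega$, we may assume that every fold has at most $2k/J$ core nodes. For each fixed radius used below, we may also assume that every ball of that radius contains the labels of at least $ck/J$ nodes from each fold.

Say that $B_p$ is *rich at $y$* if at least a fraction $c_1$ of the core nodes of $V_p$ lie in $B_p$ and have labels within $\omega$ of $y$. For a small enough constant $c_1$, (9) and the pigeonhole principle show that $B_0$ is rich at some point. We prove the following claim.

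> If $|B_p|\le kn^{2\eta}$, $B_p$ is rich at $y$, and $|M(x,y)|\ge\delta$, then the probes built from $B_p$ flag every node of $V_{p+1}\cup V_*$ whose label is within $\omega$ of $x$.

It follows that $B_{p+1}$ is rich at $x$, provided $c_1$ was chosen small enough. Also $B_{p+1}\subseteq\mathcal C$, so the size bound persists. Induction along walks of length at most $R_0$ then proves the lemma.

*Concentration.* Write $B=B_p$. The edges between $V'$ and $B$ were not used to construct $B$. Put $g_l=(M(z_l,z_j))_{j\in B}$ and
$$G=X_{V',B}^\top X_{V',B}-|V'|I,\qquad G_0=\varepsilon^2\sum_{l\in V'}g_lg_l^\top .$$
Then $\operatorname{tr}G_0\le C\varepsilon^2k^2=Cn$. The matrix $\mathbb EG-G_0$ is diagonal with entries $O(k)$.

The squared norm of a row of $X_{V',B}$ has mean at most $C|B|$. It is a sum of independent terms bounded by $1/q\le Ck$. By Bernstein's inequality, it exceeds $K=kn^{3\eta}$ with probability at most $e^{-cn^{3\eta}}$. Replacing such rows by zero changes the expectation negligibly. The matrix inequality, with $\sigma^2\le CKn$, now gives
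$$\|G-G_0\|\le C\sqrt{Kn\log n}+Ck\le n^{1-3\eta} \tag{12}$$
with probability $1-O(n^{-2})$. The rest of the argument is deterministic on (11) and (12).

*A useful eigenvector.* Let $x'$ be within $\omega$ of $x$, and put $g=(M(x',z_j))_{j\in B}$. Richness gives
$$c_1\delta^2|V_p\cap\mathcal C|/4\le\|g\|^2\le Ck .$$
By uniform continuity, there is a fixed $\omega'$ such that $\|g_l-g\|\le\|g\|/2$ whenever $z_l$ is within $\omega'$ of $x'$. At least $ck/J$ nodes $l\in V'$ qualify, and each has $\langle g_l,g\rangle\ge\|g\|^2/2\ge ck/J$. Thus
$$g^\top G_0g\ge c\varepsilon^2(k/J)^3=cnk/J^3 .$$
By (12), the same bound holds for $g^\top Gg$ with a smaller constant.

Eigenvalues of $G$ that are at most $2n^{1-3\eta}$ contribute at most $Ckn^{1-3\eta}$ to this quadratic form. By Weyl's inequality, the remaining eigenvalues sum to at most $2\operatorname{tr}G_0\le Cn$. Hence one of the computed eigenvectors $u$ satisfies $\langle u,g\rangle^2\ge ck/J^3$.

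*A useful level set.* Let $H$ be the largest value of $|\sum_{j\in S}g_j|$ over level sets $S$ of $u$. At most $t^{-2}$ coordinates satisfy $|u_j|>t$. Therefore
$$|\langle u,g\rangle|=\Big|\int_0^\infty\Big(\sum_{u_j>t}g_j-\sum_{u_j<-t}g_j\Big)dt\Big|\le2\int_0^\infty\min\big(H,\|M\|_\infty t^{-2}\big)\,dt=4\sqrt{\|M\|_\infty H}.$$
So $H\ge ck/J^3$. For the maximizing probe $S$ and a node $i$ with label $x'$, the mean of $\sum_{j\in S}X_{ij}$ has magnitude $\varepsilon H\ge c\sqrt n/J^3$. In contrast, $\psi(S)\le n^{1/2-3\eta}$ for large $n$. By (11), the node is flagged. This proves the claim. ∎

**Proof of Theorem 1.** By (11), no periphery node is selected. Lemmas 4 and 5 show that all core nodes of a given fold are selected with probability $1-O(n^{-\eta/2})$. Take a union bound over the $J$ folds. ∎

**Proof of Theorem 3.** We replace Step 2 by a search over small sets, as Ding et al. (2024) do for sparse principal components. Let $s_0=\lceil\varepsilon^{-2}\log^5n\rceil=o(k)$. For each $S\subseteq V_0$ of size $s_0$, let $B(S)$ be the set of nodes in $V_0\setminus S$ that it flags. Let $B_0$ be a largest $B(S)$. The search takes time $n^{s_0+O(1)}$.

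For fixed $S$, different periphery nodes are flagged independently. The probability that some $B(S)$ contains $s_0$ periphery nodes is therefore at most $(2n^2e^{-c\log^2n})^{s_0}$.

Now take $x,y$ with $|M(x,y)|\ge\delta$, and let $S$ consist of nodes with labels within $\omega$ of $y$. For a node with label within $\omega$ of $x$, the mean sum has magnitude at least $\varepsilon\delta s_0/2\ge c\varepsilon^{-1}\log^5n$. Meanwhile $\psi(S)\le C\varepsilon^{-1}\log^{9/2}n$. By (11), $|B(S)|\ge ck$.

So $B_0$ satisfies (9), except with superpolynomially small probability. Lemma 5 and a union bound over the folds complete the proof. ∎

### A.5 An unknown constant background

Suppose $Q_{ij}=q$ is unknown. Run Steps 1–3 for every multiple $q'$ of $1/(2n^4)$ in $(0,1/2]$, and pool the probes. For the first grid point $q'\ge q$, the joint laws of labels and edges under $q$ and $q'$ differ by $O(n^{-2})$ in total variation. Hence, with probability tending to one, every core node still has a probe whose sum has magnitude at least $2\psi(S)$. There are still polynomially many probes, so (11) holds for all periphery nodes in Step 4.

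Perform Step 4 with the overall edge density $\hat q$. Since the core contributes $O(\rho^2\varepsilon\sqrt q)$ to that density, we have $|\hat q-q|\le\sqrt{q/n}$ with probability tending to one. Replacing $q$ by $\hat q$ shifts each sum by $O(\sqrt{|S|})=o(\psi(S))$, and rescales the sums and thresholds by $1+o(1)$. Theorems 1 and 3 therefore remain valid.
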